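\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dirac}{\boldsymbol{\delta}}

\title{A Short Proof of Consistency for\\ Optimal Transport Sampling of Reachable Sets}
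\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elamvazhuthi and Shivakumar cast uniform sampling of a reachable set as an optimal
transport problem and relax it three times: by an $L^2$ penalty, by mollification, and
by passing to finitely many particles. Their main result is that all four problems have
minimizers, and that minimizers of each relaxation converge, along subsequences, to
minimizers of the problem it relaxes. We give a short, self-contained proof under the
same hypotheses: control-affine dynamics with $C^1$ vector fields of linear growth, a
compact initial set, a compact convex control set, and a reachable set of positive
volume. Writing the objective as a sum of squares reduces all the required
semicontinuity to Fatou's lemma. Each limit then follows from one comparison
inequality, and no recovery sequence is constructed. The same inequalities show that the
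end points of $N$ globally optimal particles in $\Rd$ become uniformly distributed
whenever the penalty parameter $\eps$ and the kernel width $\delta$ tend to zero and
$N\delta^d\to\infty$.
\end{abstract}

\section{Introduction}
The reachable set of a control system consists of the states to which admissible inputs
can steer it in a given time. For nonlinear dynamics this set is rarely known in closed
form, and it is often represented by samples. Samples produced by random inputs can
cover it poorly, because the dynamics may funnel most trajectories into a small region.

Elamvazhuthi and Shivakumar \cite{ES} propose to choose the inputs by optimal transport
(OT); an informal account appears in \cite[Sec.~4.3]{notes}. Following the blob method
\cite{CCP,CEL}, they pass from a transport problem with uniform target to a control
problem for mutually repelling particles. They justify this by an existence theorem and
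a convergence theorem \cite[Thm.~III.1, Prop.~III.4]{ES}. Their proof of existence
invokes a surjectivity theorem for measures on analytic spaces \cite{Dob},
semicontinuity results from \cite{CCP,CEL,AGS}, and an existence theorem of optimal
control \cite{Clarke}. Convergence is derived from six $\Gamma$-convergence
inequalities. The first of the three limits is written out, and the other two are
referred to analogous arguments and to \cite{CEL}.

The purpose of this paper is to prove both theorems in full without these results. As in
\cite{ES}, we use compactness and lower semicontinuity. The saving lies in how
semicontinuity is obtained and in how the problems are compared.

The devices we use have earlier sources. Fornasier and H\"utter \cite{FH} obtain lower
semicontinuity of an interaction energy from its Fourier representation. Li et al.\
\cite{MIED} use Fourier transforms to show that mollified interaction energies
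$\Gamma$-converge to the $\chi^2$-divergence plus a constant, and apply this to sampling
on a known domain. Bounding a minimal discrete energy by its average under a product
measure is classical in potential theory \cite[Sec.~4.2]{BHS}. The approximation
argument for feasibility and the Gronwall argument in the Appendix are also standard.

\subsection*{Contribution}
\begin{enumerate}
\item \textbf{One semicontinuity argument:} Parseval's identity for the controls and
Plancherel's identity for the terminal law treat the mollified and unmollified problems
together (Lemma~\ref{lem:lsc}).

\item \textbf{One comparison per limit:} The three limits follow from completing a
square, from the bound $|\widehat k|\le1$ on the Fourier transform of the mollifier, and
from the fact that a minimum is at most an average (Theorem~\ref{thm:conv}). The first
and third give explicit error bounds.

\item \textbf{A simultaneous limit:} Under the same hypotheses, we give explicit
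scalings under which the three limits can be taken at once
(Corollary~\ref{cor:joint}). This is a by-product and is not needed for the results of
\cite{ES}.
\end{enumerate}

\section*{Notation}
We write $\cP(X)$ for the Borel probability measures on a metrizable space $X$,
$\rightharpoonup$ for narrow convergence, $S_\#$ for push-forward by a map $S$,
$\dirac_x$ for the Dirac mass at $x$, and $\lambda$ for Lebesgue measure. For a finite
signed measure $\nu$ on $\Rd$, $\|\nu\|_2$ is the $L^2$ norm of its density, with
$\|\nu\|_2=\infty$ if $\nu$ has no square-integrable density. Its Fourier transform is
$\widehat\nu(\xi)=\int e^{-2\pi i\xi\cdot x}\,d\nu(x)$. ``Lower semicontinuous'' is
abbreviated l.s.c., and ``minimizer'' always means global minimizer.

Besides basic integration and ODE theory, we use three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item A closed, bounded, convex subset of a separable Hilbert space is compact and
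metrizable in the weak topology.
\item If $X$ is compact and metrizable, then so is $\cP(X)$ in the narrow topology.
\item (Plancherel) For $\nu\in\cP(\Rd)$, $\|\nu\|_2^2=\int|\widehat\nu|^2\,d\xi$ in
$[0,\infty]$.
\end{enumerate}
No density is assumed in (F3). Indeed, if $\widehat\nu\in L^2$, then
$\widehat\nu=\widehat\rho$ for some $\rho\in L^2$, and $\nu=\rho\,dx$ because the
Fourier transform is injective on tempered distributions.

\section{Problem Formulation}
We recall the setting of \cite{ES}. Fix $T>0$ and consider
\begin{equation}\label{eq:sys}
\dot x=f(x,u):=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x(0)=x_0\in\Omega\subset\Rd,
\end{equation}
with controls in $\cU=\{u\in L^2(0,T;\R^m): u(t)\in U \text{ a.e.}\}$, which carries the
weak topology.

\begin{assumption}[Vector fields]\label{a1}
The fields $f_0,\dots,f_m$ are $C^1$ and satisfy $|f_i(x)|\le C(1+|x|)$ on $\Rd$ for
some constant $C$.
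\end{assumption}

\begin{assumption}[Initial states and inputs]\label{a2}
The sets $\Omega\subset\Rd$ and $U\subset\R^m$ are nonempty and compact, and $U$ is
convex.
\end{assumption}

Put $Z=\Omega\times\cU$. By (F1) and (F2), $Z$ and $\cP(Z)$ are compact and metrizable.
The \emph{end-point map} $E:Z\to\Rd$ sends $z=(x_0,u)$ to $x(T)$. It is continuous, as
proved in the Appendix. Hence $E_\#$ is narrowly continuous, and the \emph{reachable
set} $\cR=E(Z)$ is compact.

\begin{assumption}[Volume]\label{a3}
The number $c:=\lambda(\cR)$ is positive.
\end{assumption}

Let $m_R=c^{-1}\mathbf 1_{\cR}\,dx$ be the uniform law on $\cR$, and let
\[
\cG(\PP)=\int_Z\int_0^T|u(t)|^2\,dt\,d\PP(x_0,u)
\]
be the mean control energy, which is finite since $U$ is bounded. Call $\PP\in\cP(Z)$
\emph{feasible} if $E_\#\PP=m_R$. The transport problem is
\begin{equation}\label{rot}
\min\{\cG(\PP):\PP\in\cP(Z)\text{ is feasible}\}.\tag{$\mathrm{ROT}$}
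\end{equation}
Since $\cR$ is unknown, the constraint is replaced by a penalty with parameter $\eps>0$:
\begin{equation}\label{rote}
\min_{\PP\in\cP(Z)}\cE_\eps(\PP),\qquad
\cE_\eps(\PP):=\cG(\PP)+\frac1\eps\|E_\#\PP\|_2^2.\tag{$\mathrm{ROT}_\eps$}
\end{equation}
Up to a constant, the penalty measures the distance to $m_R$:
\begin{equation}\label{eq:square}
\|\mu\|_2^2=\frac1c+\|\mu-m_R\|_2^2\qquad\text{for all }\mu\in\cP(\cR).
\end{equation}
If $\mu$ has a density $\rho\in L^2$, this is the expansion
$\int_\cR(\rho-1/c)^2=\int_\cR\rho^2-2/c+1/c$. Otherwise both sides are infinite.

\section*{Particle Method}
Let $k$ be a smooth, even, compactly supported probability density on $\Rd$. For
$\delta>0$ set $k_\delta(y)=\delta^{-d}k(y/\delta)$, and let $k_0*\mu$ mean $\mu$.
Define
\[
\cH(\PP,\delta):=\|k_\delta*E_\#\PP\|_2^2,\qquad \delta\ge0,
\]
so that $\cE_\eps=\cG+\eps^{-1}\cH(\cdot,0)$. For $\delta>0$, the mollified problem is
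\begin{equation}\label{roted}
\min_{\PP\in\cP(Z)}\cE_{\eps,\delta}(\PP),\qquad
\cE_{\eps,\delta}(\PP):=\cG(\PP)+\frac1\eps\cH(\PP,\delta).
\tag{$\mathrm{ROT}_{\eps,\delta}$}
\end{equation}
The kernel $K_\delta=k_\delta*k_\delta\ge0$ has $K_\delta(0)=\delta^{-d}\|k\|_2^2$, and
Tonelli's theorem gives
\begin{equation}\label{eq:kernel}
\cH(\PP,\delta)=\int_Z\int_ZK_\delta\big(E(z)-E(z')\big)\,d\PP(z)\,d\PP(z').
\end{equation}
For $\bz=(z_1,\dots,z_N)\in Z^N$, let $u^{(i)}$ be the control in $z_i$. The particle
problem is
\begin{equation}\label{rotedn}
\min_{\bz\in Z^N}\ \frac1N\sum_{i=1}^N\int_0^T|u^{(i)}(t)|^2\,dt
+\frac1{\eps N^2}\sum_{i,j=1}^NK_\delta\big(E(z_i)-E(z_j)\big).
\tag{$\mathrm{ROT}_{\eps,\delta,N}$}
\end{equation}
By \eqref{eq:kernel}, its objective is $\cE_{\eps,\delta}(\PP_\bz)$, where
$\PP_\bz=\frac1N\sum_i\dirac_{z_i}$ is the empirical measure of $\bz$.

\section{Main Results}
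We prove existence first and convergence second. Both rest on the following lemma.

\begin{lemma}\label{lem:lsc}
Under Assumptions~\ref{a1} and \ref{a2}, $\cG$ is l.s.c.\ on $\cP(Z)$, $\cH$ is jointly
l.s.c.\ on $\cP(Z)\times[0,\infty)$, and $\cH(\PP,\delta)\le\cH(\PP,0)$ for all $\PP$
and $\delta$.
\end{lemma}

\begin{proof}
Let $(e_j)$ be an orthonormal basis of $L^2(0,T;\R^m)$. By Parseval's identity and (F3),
for every $\delta\ge0$,
\[
\cG(\PP)=\sum_j\int_Z\langle u,e_j\rangle^2\,d\PP,\qquad
\cH(\PP,\delta)=\int_{\Rd}\Big|\widehat k(\delta\xi)
\int_Ze^{-2\pi i\xi\cdot E(z)}\,d\PP(z)\Big|^2d\xi .
\]
For fixed $j$ and $\xi$, the functions $\langle u,e_j\rangle^2$ and
$e^{-2\pi i\xi\cdot E(z)}$ are continuous on the compact space $Z$. So the $j$th summand
and the integrand at $\xi$ are nonnegative continuous functions of $(\PP,\delta)$, and
Fatou's lemma gives both semicontinuity claims. The inequality holds because
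$|\widehat k|\le1=\widehat k(0)$.
\end{proof}

\begin{theorem}[Existence; {\cite[Thm.~III.1]{ES}}]\label{thm:exist}
Under Assumptions~\ref{a1}--\ref{a3}, a feasible measure exists. For all
$\eps,\delta>0$ and $N\ge1$, each of \eqref{rot}, \eqref{rote}, \eqref{roted} and
\eqref{rotedn} attains a finite minimum.
\end{theorem}

\begin{proof}
Partition $\cR$ into finitely many nonempty Borel sets $A_j$ of diameter at most $1/n$.
Pick $z_j\in Z$ with $E(z_j)\in A_j$, and put $\QQ_n=\sum_jm_R(A_j)\dirac_{z_j}$.
Continuous functions on $\cR$ are uniformly continuous, so
$E_\#\QQ_n\rightharpoonup m_R$. Any subsequential limit of $(\QQ_n)$ in the compact
space $\cP(Z)$ is therefore feasible.

The feasible set is closed, and $\bz\mapsto\PP_\bz$ is continuous on $Z^N$. By
Lemma~\ref{lem:lsc}, each of the four problems thus minimizes an l.s.c.\ function over a
nonempty compact set, so its minimum is attained. The minima are finite because $\cG$
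and $\cE_{\eps,\delta}$ are finite everywhere and $\cE_\eps$ is finite at feasible
measures.
\end{proof}

From now on, $\PP^*$ is a fixed minimizer of \eqref{rot} and $g^*=\cG(\PP^*)$. The next
theorem is \cite[Prop.~III.4]{ES}, with two error bounds added.

\begin{theorem}[Convergence of minimizers]\label{thm:conv}
Let Assumptions~\ref{a1}--\ref{a3} hold. Each sequence below has a narrowly convergent
subsequence. Let $\PP$ be the limit of any such subsequence.
\begin{enumerate}[label=(\roman*)]
\item If $\PP_\eps$ minimizes \eqref{rote} and $\eps\to0$, then $\PP$ minimizes
\eqref{rot}. Moreover, $\|E_\#\PP_\eps-m_R\|_2^2\le\eps g^*$, and
$E_\#\PP_\eps\rightharpoonup m_R$ along the whole sequence.

\item Fix $\eps>0$. If $\PP_\delta$ minimizes \eqref{roted} and $\delta\to0$, then $\PP$
minimizes \eqref{rote}.

\item Fix $\eps,\delta>0$. If $\PP_N$ is the empirical measure of a minimizer of
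\eqref{rotedn} and $N\to\infty$, then $\PP$ minimizes \eqref{roted}. Moreover, for every
$N\ge1$,
\begin{equation}\label{eq:gap}
\cE_{\eps,\delta}(\PP_N)\le\cE_{\eps,\delta}(\QQ)+\frac{K_\delta(0)}{\eps N}
\qquad\text{for all }\QQ\in\cP(Z).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Convergent subsequences exist because $\cP(Z)$ is compact. Lower limits are taken along
the chosen subsequence.

\smallskip\noindent\textbf{(i)}
Subtract $1/(c\eps)$ from both sides of $\cE_\eps(\PP_\eps)\le\cE_\eps(\PP^*)$. By
\eqref{eq:square},
\[
\cG(\PP_\eps)+\frac1\eps\|E_\#\PP_\eps-m_R\|_2^2\le g^*.
\]
Both terms on the left are nonnegative, so each is at most $g^*$. This gives the stated
bound. Since $\lambda(\cR)<\infty$, convergence in $L^2(\cR)$ implies narrow
convergence, so $E_\#\PP_\eps\rightharpoonup m_R$ and $\PP$ is feasible. By
Lemma~\ref{lem:lsc}, $\cG(\PP)\le\liminf\cG(\PP_\eps)\le g^*$.

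\smallskip\noindent\textbf{(ii)}
For any $\QQ\in\cP(Z)$, joint lower semicontinuity, minimality of $\PP_\delta$, and
$\cH(\QQ,\delta)\le\cH(\QQ,0)$ give in turn
\[
\cE_\eps(\PP)\le\liminf\cE_{\eps,\delta}(\PP_\delta)
\le\liminf\cE_{\eps,\delta}(\QQ)\le\cE_\eps(\QQ).
\]

\smallskip\noindent\textbf{(iii)}
Let $\QQ\in\cP(Z)$. The minimum of the particle objective is at most its average under
$\QQ^{\otimes N}$. In the double sum, the $N$ diagonal terms equal $K_\delta(0)$, and by
\eqref{eq:kernel} each of the other $N(N-1)$ terms has average $\cH(\QQ,\delta)\ge0$.
Hence
\[
\cE_{\eps,\delta}(\PP_N)\le\cG(\QQ)+\frac{N-1}{\eps N}\,\cH(\QQ,\delta)
+\frac{K_\delta(0)}{\eps N},
\]
which implies \eqref{eq:gap}. By Lemma~\ref{lem:lsc},
$\cE_{\eps,\delta}(\PP)\le\liminf\cE_{\eps,\delta}(\PP_N)\le\cE_{\eps,\delta}(\QQ)$.
\end{proof}

This completes the proof of the existence and convergence theorems of \cite{ES}.

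\begin{remark}
We did not use the lower and upper $\Gamma$-convergence inequalities of
\cite[Prop.~III.3]{ES}, but they can be read off from the above. Let $\cE$ equal $\cG$
on feasible measures and $\infty$ elsewhere. By \eqref{eq:square}, the l.s.c.\
functionals $\cE_\eps-1/(c\eps)$ increase pointwise to $\cE$ as $\eps\downarrow0$. If
$\PP_\eps\rightharpoonup\PP$, it follows that
$\liminf[\cE_\eps(\PP_\eps)-1/(c\eps)]\ge\cE_\eta(\PP)-1/(c\eta)$ for every $\eta>0$, and
we may let $\eta\downarrow0$. This gives the pair of inequalities in $\eps$. The pair in
$\delta$ is Lemma~\ref{lem:lsc}.

The pair in $N$ concerns a functional $\cE_N$ that is not defined explicitly in
\cite{ES}. If $\cE_N$ means $\cE_{\eps,\delta}$ on all of $\cP(Z)$, the lower inequality
is Lemma~\ref{lem:lsc}, and the upper one,
$\limsup_N\cE_N(\PP)\le\cE_{\eps,\delta}(\PP)$, is an equality. If $\cE_N$ is instead
infinite off the $N$-point empirical measures, the lower inequality persists, but the
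upper one fails for nonatomic $\PP$. On either reading, convergence of minimizers needs
a comparison with actual $N$-particle configurations, which \eqref{eq:gap} supplies.
\end{remark}

Since the constant in \eqref{eq:gap} is explicit, the parameters may also vary together.
For a related problem with prescribed marginals, \cite[Thm.~1.11]{CEL} obtains a joint
limit along suitably chosen subsequences of the parameters.

\begin{corollary}[Simultaneous limit]\label{cor:joint}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\PP_n$ be the empirical measure of a
minimizer of \eqref{rotedn} with parameters $(\eps_n,\delta_n,N_n)$. If $\eps_n\to0$,
$\delta_n\to0$ and $N_n\delta_n^d\to\infty$, then $E_\#\PP_n\rightharpoonup m_R$.

Put $c_n=\lambda(\cR+\delta_n\operatorname{supp}k)$. If in addition
$\eps_nN_n\delta_n^d\to\infty$ and $(c_n-c)/\eps_n\to0$, then every subsequential limit
of $(\PP_n)$ minimizes \eqref{rot}.
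\end{corollary}

\begin{proof}
Take $\QQ=\PP^*$ in \eqref{eq:gap}. Since $\cH(\PP^*,\delta_n)\le\cH(\PP^*,0)=1/c$,
\begin{equation}\label{eq:joint}
\eps_n\cG(\PP_n)+\cH(\PP_n,\delta_n)
\le\eps_ng^*+\frac1c+\frac{\|k\|_2^2}{N_n\delta_n^d}.
\end{equation}
By Lemma~\ref{lem:lsc}, every subsequential limit $\PP$ has $\cH(\PP,0)\le1/c$, and so
is feasible by \eqref{eq:square}. Compactness of $\cP(Z)$ now gives
$E_\#\PP_n\rightharpoonup m_R$.

The probability density $k_{\delta_n}*E_\#\PP_n$ vanishes outside a set of volume $c_n$,
so $\cH(\PP_n,\delta_n)\ge1/c_n$ by the Cauchy--Schwarz inequality. Under the additional
hypotheses $1/c-1/c_n=o(\eps_n)$, and \eqref{eq:joint} yields $\cG(\PP_n)\le g^*+o(1)$.
Thus $\cG(\PP)\le g^*$.
\end{proof}

Because $\cR$ is compact, $c_n\to c$. The additional hypotheses therefore hold whenever
$\eps_n$ decreases slowly enough.

\section{Example}
The condition $N\delta^d\to\infty$ in Corollary~\ref{cor:joint} cannot simply be
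replaced by $N\to\infty$. Consider the scalar integrator $\dot x=u$ with
$\Omega=\{0\}$, $U=[-1,1]$ and $T=1$, so that $\cR=[-1,1]$. Suppose that
$\operatorname{supp}k\subset[-r,r]$ and $2rN\delta\le1$.

The constant controls $2r\delta i$, $i=1,\dots,N$, are admissible and make every
off-diagonal kernel term vanish. As $K_\delta\ge0$, no configuration has a smaller
interaction cost. A minimizer of \eqref{rotedn} therefore spends no more control energy
than these controls do, and
\[
\frac1N\sum_{i=1}^N|E(z_i)|^2\le\frac1N\sum_{i=1}^N\int_0^1|u^{(i)}(t)|^2\,dt
\le(2rN\delta)^2 .
\]
If $N\delta\to0$, the terminal laws converge to $\dirac_0$, however $\eps$ is chosen.

\section{Conclusion}
Under the hypotheses of \cite{ES}, existence and convergence of minimizers follow from
one semicontinuity lemma and three direct comparisons. The dynamics enter only through
the continuity of the end-point map. The argument also gives error bounds in $\eps$ and
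$N$, and explicit conditions for a simultaneous limit. As in \cite{ES}, the results
concern global minimizers and do not address local minimizers found by gradient descent.

\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix: Continuity of the End-point Map}
This fact is standard. We include a direct proof, which needs no extraction of
subsequences.

\begin{lemma}
Under Assumptions~\ref{a1} and \ref{a2}, the map $E:Z\to\Rd$ is well defined and
continuous.
\end{lemma}

\begin{proof}
Uniformly in $v\in U$, the field $f(\cdot,v)$ is locally Lipschitz and has linear
growth. Hence \eqref{eq:sys} has a unique absolutely continuous solution on $[0,T]$ for
each $z\in Z$, and by Gronwall's inequality all these solutions stay in one closed ball.
Let $L$ be a Lipschitz constant for all the $f(\cdot,v)$ on that ball.

Since $Z$ is metrizable, it suffices to consider sequences. Let
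$(x_0^n,u^n)\to(x_0,u)$ in $Z$, with trajectories $x^n$ and $x$, and set
\[
r_n(t)=x_0^n-x_0+\sum_{i=1}^m\int_0^t\big(u_i^n(s)-u_i(s)\big)f_i(x(s))\,ds .
\]
The $r_n$ are uniformly bounded. They tend to zero at each $t$, because $u^n\to u$
weakly and $\mathbf 1_{[0,t]}f_i(x(\cdot))$ is a fixed $L^2$ function. Subtracting the
two integral equations gives
\[
x^n(t)-x(t)=r_n(t)+\int_0^t\big[f(x^n,u^n)-f(x,u^n)\big]\,ds,
\]
so $|x^n(t)-x(t)|\le|r_n(t)|+L\int_0^t|x^n-x|\,ds$. By Gronwall's inequality and
dominated convergence,
\[
|x^n(T)-x(T)|\le|r_n(T)|+Le^{LT}\int_0^T|r_n(t)|\,dt\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
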